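\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Black-Box Preconditioning Method for Ill-Conditioned Nonconvex Stochastic Optimization with Smooth Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods are designed for problems that are both nonconvex and ill-conditioned. However, their complexity bounds, like those of variance-reduced and high-order methods, deteriorate at least polynomially with the conditioning. This paper proposes a reduction that makes the dependence polylogarithmic for an arbitrary base method, at a price polynomial in the dimension $n$. The losses are assumed to be nonnegative, with first and $k$-th derivatives bounded in an unknown norm. Only a crude Euclidean bound $\kappa$ on the norm and on the first $k+1$ derivatives is given, and the values and derivatives of a sampled loss can be queried repeatedly. For fixed $k$, every stationarity guarantee for well-conditioned problems then transfers to the unknown norm, with losses in accuracy and query count that are polynomial in $n$ and in logarithms of the parameters. Up to such factors, we obtain the rate $\epsilon^{-3}$ for stochastic problems, including escape from saddle points when $k=3$, and the rate $\epsilon^{-k/(k-1)}$ for deterministic problems. The reduction runs in polynomial time when $k=2$, and for every fixed $k$ when the norm is a diagonal scaling. In the remaining case, only the number of queries is bounded.
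\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tochastic} optimization of nonconvex objectives has a well-developed complexity theory. Stochastic gradient descent (SGD) finds a point with gradient norm at most $\epsilon$ after $O(\epsilon^{-4})$ queries \cite{GL}. Variance reduction lowers this to $O(\epsilon^{-3})$, and also escapes saddle points at nearly the same cost when the Hessians are Lipschitz \cite{SPIDER}. In the deterministic setting, cubic regularization needs $O(\epsilon^{-3/2})$ queries \cite{NP}, and methods of higher order are faster still \cite{BGMST,CGT}. All these bounds are stated in a norm that is given to the algorithm. If the variables are badly scaled or strongly correlated, the bounds grow by a power of the condition number.

Quasi-Newton methods aim to remove this effect by learning a change of variables. The regularized Broyden--Fletcher--Goldfarb--Shanno (BFGS) update of \cite{RES} keeps the curvature matrix away from singularity, and the damped update of \cite{SQN} keeps it positive definite without convexity. Chen, Wu, Chan and Lam \cite{CWCL} identify nonconvexity and ill-conditioning as the two central difficulties, and combine both devices in one method. These analyses rest on uniform eigenvalue bounds for the curvature matrix. They therefore cannot show that the learned matrix is better than the identity. The quasi-Newton method of \cite{JMP} improves the exponent of $\epsilon$ for deterministic nonconvex problems, but its bound is again polynomial in the Euclidean smoothness constants.

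Guarantees relative to the best preconditioner have mainly been studied under convexity. The closest work is the multidimensional backtracking method of \cite{KPSH}. For strongly convex functions, it uses cutting planes to match gradient descent with the best diagonal preconditioner up to a factor $\sqrt{2n}$, and the number of cuts is logarithmic in the conditioning. Affine-invariant Newton methods with global rates are also available for convex functions \cite{AICN}. In \cite{OSGM,SOSGM,HSL}, a matrix step size is chosen by online learning. For nonconvex functions, \cite{detCGD} exploits a smoothness matrix that is known in advance, and \cite{XWWL} bounds adaptive gradient methods through the smallest trace of such a matrix. Each of these results concerns a particular family of iterations.

It should be noted that nonconvexity changes the nature of the task. A positive semidefinite Hessian $A$ gives the lower bound $P\succeq A$ on every matrix $P$ that dominates the curvature. An indefinite Hessian gives no comparable information. For example, the Hessian of $x_1x_2$ lies between $-P$ and $P$ for $P=\operatorname{diag}(t,1/t)$ and every $t>0$. Hence a preconditioner that explains all the curvature seen along a trajectory may be arbitrarily far from the right one. We show that a small number of extra queries resolves this ambiguity, whichever method generates the trajectory. We work with nonnegative, smooth, Lipschitz losses whose values and derivatives can be queried repeatedly on the same sample. The contributions are as follows:

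\begin{itemize}
\item Black-box reduction: Any method that finds approximate first- or second-order stationary points of well-conditioned problems is converted into one that does so in an unknown norm (Theorem 1). With high probability, the output is stationary in all admissible norms simultaneously. For a fixed order $k$ of smoothness, the overhead is polynomial in the dimension and polylogarithmic in the conditioning.
\item Local test and preconditioner update: We give a deterministic local test such that, as long as it is passed, the base method cannot distinguish the problem from a well-conditioned one (Lemma 1). Every failure yields a cut, and few cuts can occur (Lemmas 2--6). The update takes polynomial time for $k=2$, which is the order of smoothness used in \cite{CWCL}, and for diagonal scalings at every fixed $k$. For general norms with $k\ge3$, we bound only the queries.
\item Complexity bounds: Up to this overhead, the rates of variance-reduced, cubic and high-order methods hold without knowledge of the norm (Corollary 1). We know of no earlier reduction of this kind, and of no earlier nonconvex bound with polylogarithmic dependence on the conditioning of an unknown norm for saddle escape or for the high-order rates.
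\end{itemize}

The polynomial in the overhead has a high degree, which we have not optimized. The results are statements about complexity, and no practical performance is claimed.

The remainder of the paper proceeds as follows. Section II states the assumptions and the oracle model. Section III derives the algorithm and proves the convergence result. Section IV applies it to specific methods, and Section V concludes.

\textit{Mathematical Notation}: $\norm{\cdot}$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, $\norm{\cdot}_{\rm op}$ is the operator norm, and $\mathbb{B}$ is the closed unit ball. The $j$-th derivative is $D^j$, and $T[v]^j$ is the tensor $T$ applied to $j$ copies of $v$. The coordinate vectors are $e_1,\dots,e_n$. The letter $C$ denotes constants that depend only on $k$ and may change from line to line.

\section{Problem Formulation}

Fix integers $n\ge2$ and $k\ge2$, and consider
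\begin{equation}
\min_{x\in\R^n}\ f(x):=\E[F(x,\Xi)],
\end{equation}
where $F$ is jointly measurable and the starting point is $0$. An algorithm may draw independent samples $\xi$ of $\Xi$. A \emph{query} at $(x,\xi)$ returns $D^jF(x,\xi)$ for $0\le j\le k-1$, and a sample may be queried at several points. The problem is a \emph{finite sum} if $\Xi$ is uniform on $n_s$ given samples, and \emph{deterministic} if $n_s=1$.

\textit{Assumption 1}. Each loss $F(\cdot,\xi)$ is nonnegative and of class $C^{k+1}$. Numbers $\Delta\ge1$ and $\kappa\ge2$ are known such that $f(0)\le\Delta$ and $\norm{D^jF(x,\xi)}\le\kappa^j$ for all $x$, $\xi$ and $1\le j\le k+1$.

The number $\kappa$ may be a gross overestimate. The true geometry is described by the unknown set
\begin{equation}
\V=\left\{v\in\kappa\mathbb{B}:\ |DF(x,\xi)[v]|\le1\ \text{and}\ |D^kF(x,\xi)[v]^k|\le1\ \text{for all }x,\xi\right\}.
\end{equation}
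It is compact and contains $\kappa^{-1}\mathbb{B}$, but it need not be convex. We also write $\V_{\rm diag}=\{v\in\V: v_ie_i\in\V\text{ for all }i\}$. A point $x$ is \emph{$(\epsilon,\gamma)$-stationary on a set} $\V_*$ if
\begin{equation}\label{goal}
|\nabla f(x)^Tv|\le\epsilon\quad\text{and}\quad v^T\nabla^2f(x)v\ge-\gamma\qquad\text{for all }v\in\V_* .
\end{equation}
The choice $\gamma=\infty$ drops the second condition.

\begin{remark}
Call a norm admissible if its unit ball lies in $\V$. Then (\ref{goal}) with $\V_*=\V$ is stationarity in every admissible norm at once. For the norm $(v^TPv)^{1/2}$, it gives $\nabla f^TP^{-1}\nabla f\le\epsilon^2$ and $\nabla^2f\succeq-\gamma P$. The set $\V_{\rm diag}$ covers all admissible diagonal $P$. For $k=2$, a matrix $P\succeq\kappa^{-2}I$ is admissible exactly when $\nabla F^TP^{-1}\nabla F\le1$ and $-P\preceq\nabla^2F\preceq P$. These are the gradient and Hessian bounds of \cite{CWCL} in an unknown norm, except that the gradient bound is required for every sample rather than in mean square.
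\end{remark}

A problem is \emph{well-conditioned} if its losses are nonnegative and of class $C^k$, their derivatives of orders $1,\dots,k$ have norm at most $1$, and their mean at $0$ is at most $\Delta$. Let $0<\epsilon\le1$ and $\epsilon\le\gamma\le\infty$, with $\gamma=\infty$ if $k=2$.

\textit{Assumption 2}. A possibly randomized base method $\mathcal{A}$ is given. On every well-conditioned problem with the given distribution of $\Xi$, it makes at most $N$ queries, and its query points and output lie in $\rho\mathbb{B}$, where $\rho\ge1$. With probability at least $1/3$, its output is $(\epsilon,\gamma)$-stationary on $\mathbb{B}$.

For example, let $F(x,\xi)=F_0(Wx,\xi)$, where $F_0$ is well-conditioned and $W$ is an unknown matrix with singular values in $[\kappa^{-1},\kappa]$. Then $\V\supseteq W^{-1}\mathbb{B}$. Guaranteeing (\ref{goal}) by a direct use of $\mathcal{A}$ requires the accuracy $\epsilon/\kappa^2$, which turns the bound $\epsilon^{-3}$ into $\kappa^6\epsilon^{-3}$.

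Given a failure probability $\delta\in(0,1)$, all parameters are powers of one number:
\begin{equation}\label{par}
q=\left\lceil C_0\,n\log(n\kappa\rho/\delta)\right\rceil,\qquad K=q^{2k+2},\qquad L=q^{10k},\qquad\Lambda=q^{13k}.
\end{equation}
Here $C_0$ is a sufficiently large constant depending only on $k$. We use without comment that $n$, $\log\kappa$, $\log\rho$ and $\log(1/\delta)$ are at most $q/C_0$, and that $q\ge C_0$.

\section{The Proposed Algorithm}

The algorithm maintains an invertible preconditioner $U$ with
\begin{equation}\label{inv}
\V_*\subseteq U\mathbb{B}\qquad\text{and}\qquad\norm{U}_{\rm op}\le q^{2k+3}\kappa,
\end{equation}
where $\V_*$ is $\V$ or $\V_{\rm diag}$. It runs $\mathcal{A}$ on the losses
\begin{equation}
G^\circ(z,\xi)=\frac{2+G(z,\xi)/L}{q},\qquad\text{where }G(z,\xi)=F(Uz,\xi).
\end{equation}
By the inclusion in (\ref{inv}), stationarity in the variable $z$ implies stationarity on $\V_*$. However, $G^\circ$ need not be well-conditioned. We only know from Assumption 1 and (\ref{inv}) that
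\begin{equation}\label{crude}
\norm{D^jG}\le2^{q/4},\qquad1\le j\le k+1.
\end{equation}
Except where it is needed, we omit $\xi$ from the notation.

\subsection{The Proposed Local Smoothness Test}

For $p\in\{1,k\}$, let $\pi^p_a$ be the Taylor polynomial of $G$ at $a$ of degree $p-1$, and write $\pi_a=\pi_a^k$. Define the defect
\begin{equation}
d_p(a,y)=\max_{0\le j<p}\frac{(p-j)!\,\norm{D^j(G-\pi_a^p)(y)}}{\norm{y-a}^{p-j}},\qquad d_p(a,a)=0 .
\end{equation}
It is computed from two queries. By Taylor's theorem, it is at most the maximum of $\norm{D^pG}$ on the segment $[a,y]$.

Checking the defects between the queries of $\mathcal{A}$ would not be enough. A smooth function that explains the answers could then depend on the random choices of $\mathcal{A}$, and Assumption 2 would not apply to it. We therefore test at grid points that are fixed in advance. The construction combines Whitney's gluing of Taylor polynomials \cite{Whitney} with shifted grids \cite{Chan}. Its purpose is similar to that of the local Lipschitz filters in \cite{JR}.

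Fix a smooth $(n+1)$-periodic function $\beta:\R\to[0,1]$ that equals $1$ on $[-n/2,n/2]$, vanishes on $[n/2+1/4,n/2+3/4]$, and has its first $k$ derivatives bounded by $C$. For $t=0,\dots,n$, set
\begin{equation}
b_t(z)=\prod_{l=1}^n\beta(z_l-t),\qquad\psi_t=b_t\prod_{s<t}(1-b_s).
\end{equation}
For each coordinate $l$, the inequality $\beta(z_l-t)<1$ holds for at most one $t$. Hence some $b_t(z)$ equals $1$, and $\sum_t\psi_t=1$. The partial derivatives of $\psi_t$ of order $j\le k$ are at most $C(n+1)^j$, so $\norm{D^j\psi_t}\le q^{2j}$.

For each level $i=-q,\dots,q$, let $r_i=2^{-i}$ and $\psi_{i,t}(z)=\psi_t(z/r_i)$. Let $c_{i,t}(z)$ be a point nearest to $z$ in the grid $r_i\left(t(1,\dots,1)+(n+1)\mathbb{Z}^n\right)$. The function $\psi_{i,t}$ vanishes near the cell boundaries of this grid. Thus, near any point, either $\psi_{i,t}$ is zero or $c_{i,t}$ is constant.

Write $c=c_{i,t}(z)$ and $c'=c_{i+1,s}(z)$. Let $\mathcal{N}$ be the set of vectors with nonnegative integer entries whose sum is at most $k-1$. For all $t,s\in\{0,\dots,n\}$, we consider the following terms, each with a condition:
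\begin{enumerate}
\item[(a)] For $-q\le i<0$: the term $\psi_{i,t}\psi_{i+1,s}\,[G(c')-G(c)]$, with the condition $d_1(c,c')\le K$.
\item[(b)] For $i=0$: the term $\psi_{0,t}\,[\pi_c-G(c)]$, with the condition that $d_1(c,c+\nu)\le K$ and $d_k(c,c+\nu)\le K$ for all $\nu\in\mathcal{N}$.
\item[(c)] For $0\le i<q$: the term $\psi_{i,t}\psi_{i+1,s}\,[\pi_{c'}-\pi_c]$, with the condition $d_k(c,c')\le K$.
\item[(d)] For $i=q$: the term $\psi_{q,t}\,[G-\pi_c]$, with the condition that $d_k(c,c+r_qe_l)\le K$ for all $l$.
\end{enumerate}
The pair $(z,\xi)$ \emph{passes the test} if all these conditions hold. The test and the query at $z$ together use at most $q^{k+1}$ queries.

\textit{Lemma 1}. Suppose that $U$ satisfies (\ref{inv}). There is a well-conditioned problem $\hat G$, determined by $U$ and $F$, with the following property. If $\norm{z}\le\rho$ and $(z,\xi)$ passes the test, then $\hat G(\cdot,\xi)=G^\circ(\cdot,\xi)$ in a neighborhood of $z$.

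\textit{Proof.} Let $\tilde G(z)$ be $G(0)$ plus the sum of those terms (a)--(d) whose conditions hold at $z$. A condition depends on $z$ only through $c$ and $c'$. Hence $\tilde G$ is of class $C^k$, and it is jointly measurable in $(z,\xi)$.

If $\norm{z}<r_i$, then $\psi_{i,0}(z)=1$ and $c_{i,0}(z)=0$. In particular, all terms vanish at $z=0$, so $\tilde G(0)=G(0)$. Next, put $\bar G_i=\sum_t\psi_{i,t}G(c_{i,t})$ and $G_i=\sum_t\psi_{i,t}\pi_{c_{i,t}}$. If no term is omitted, the four groups sum to
\begin{equation}
(\bar G_0-\bar G_{-q})+(G_0-\bar G_0)+(G_q-G_0)+(G-G_q)=G-\bar G_{-q}.
\end{equation}
Moreover, $\bar G_{-q}(z)=G(0)$ for $\norm{z}<2^q$, and $\rho<2^q$. Therefore $\tilde G=G$ near every point of $\rho\mathbb{B}$ that passes the test.

We now bound the derivatives of a retained term. Let $r=r_i$, and let $w$ be the expression in square brackets. The distances between $z$, $c$ and $c'$ are at most $q^2r$. The $l$-th derivative of the factor in front of $w$ has norm at most $C(q^2/r)^l$.

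In case (a), $w$ is a constant with $|w|\le Kq^2r$, and $r\ge1$. The derivatives of the term of orders $1,\dots,k$ are thus at most $CKq^{2k+2}$. In the other cases $r\le1$, and we claim that
\begin{equation}\label{wb}
\norm{D^jw(z)}\le CKq^k(q^2r)^{k-j},\qquad0\le j\le k.
\end{equation}

In case (b), the condition gives $|w(c+\nu)|\le CK$ for $\nu\in\mathcal{N}$. Each Taylor coefficient of $w$ at $c$ involves at most $k-1$ variables. Polynomial interpolation in these variables bounds it by $CK$, and (\ref{wb}) follows.

In case (c), the condition gives $\norm{D^jw(c')}\le K(q^2r)^{k-j}$ for $j<k$. Expanding the polynomial $w$ around $c'$ gives (\ref{wb}).

In case (d), the condition gives $\norm{D^{k-1}G(c+re_l)-D^{k-1}G(c)}\le Kr$, where $r=2^{-q}$. By (\ref{crude}), $\norm{D^kG}\le\sqrt n(K+1)+1$ on the cell of $c$. Taylor's theorem gives (\ref{wb}).

By the Leibniz rule, the derivatives of orders $1,\dots,k$ of every retained term are at most $CKq^{5k}$. There are at most $2q(n+1)^2+2(n+1)$ terms. Hence $\norm{D^j\tilde G}\le Kq^{5k+3}\le L$ for $1\le j\le k$.

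Finally, fix a smooth $\chi\ge0$ that is constant on $(-\infty,-2]$ and equals $s+2$ for $s\ge-1$. Set $\hat G=\chi(\tilde G/L)/q$. Its derivatives of orders $1,\dots,k$ are at most $C/q\le1$, and its mean at $0$ is at most $(2+\Delta)/q\le\Delta$. Since $G\ge0$, it equals $G^\circ$ wherever $\tilde G=G$. \hfill$\square$

The next lemma turns a failed test into a single point with a large derivative.

\textit{Lemma 2}. Suppose that $d_p(a,y)>K'$ and $\norm{y-a}\le4^q$. Then $3q$ further queries find a point $a'$ with $\norm{D^pG(a')}>K'-1$.

\textit{Proof.} Let $y'$ be the midpoint of $[a,y]$, let $h=\norm{y-a}/2$, and let $d=\max\{d_p(a,y'),d_p(y',y)\}$. Write $G-\pi_a^p=(G-\pi_{y'}^p)+(\pi_{y'}^p-\pi_a^p)$ and expand the second summand around $y'$. For $j<p$, this gives
\begin{equation}
\norm{D^j(G-\pi_a^p)(y)}\le\frac{d\,h^{p-j}}{(p-j)!}+\sum_{i=j}^{p-1}\frac{d\,h^{p-i}}{(p-i)!}\cdot\frac{h^{i-j}}{(i-j)!}=\frac{d\,(2h)^{p-j}}{(p-j)!}.
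\end{equation}
Thus $d_p(a,y)\le d$, and one of the two halves has defect above $K'$. After $3q$ halvings, the segment has length at most $2^{-q}$ and contains a point with $\norm{D^pG}>K'$. By (\ref{crude}), either endpoint can be taken as $a'$. \hfill$\square$

We call $(a,\xi,p)$ a \emph{witness} if $p\in\{1,k\}$ and $\norm{D^pG(a,\xi)}>K-1$. By Lemma 2, every failed test yields a witness.

\subsection{The Proposed Preconditioner Update}

We keep a list $\mathcal{T}$ of tensors of order $k$, which is initially empty. Each of them satisfies $|T[v]^k|\le2$ on $\V$. Hence $\V$ is contained in
\begin{equation}
\mathcal{W}=\{v\in\kappa\mathbb{B}:\ |T[v]^k|\le2\text{ for all }T\in\mathcal{T}\}.
\end{equation}
We set $U=\sqrt n\,[w_1,\dots,w_n]$, where $w_1,\dots,w_n\in\mathcal{W}$ are chosen by one of two rules.
\begin{itemize}
\item The \emph{full rule} maximizes $|\det[w_1,\dots,w_n]|$, and has $\V_*=\V$. This is the barycentric spanner of \cite{AK}.
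\item The \emph{diagonal rule} takes for $w_i$ the longest positive multiple of $e_i$ in $\mathcal{W}$, and has $\V_*=\V_{\rm diag}$.
\end{itemize}
In both cases, each $v\in\V_*$ is a combination of the $w_i$ with coefficients in $[-1,1]$. For the full rule, this follows from Cramer's rule. Since also $\norm{U}_{\rm op}\le n\kappa$, (\ref{inv}) holds.

A witness with $p=k$ only provides a large \emph{mixed} derivative along the $w_i$. As the example $x_1x_2$ shows, this need not exclude any of them. However, it is classical that pure derivatives control mixed ones up to a logarithm, under a growth condition (see, e.g., \cite{Timan}). The following lemma is an algorithmic form of this fact.

\textit{Lemma 3}. Given a witness, at most $q^2$ queries find an index $i$ and a tensor $T$ such that
\begin{equation}\label{cut}
\norm{T}\le2\kappa^k,\qquad|T[v]^k|\le2\ \text{ for all }v\in\V,\qquad|T[w_i]^k|\ge q^k.
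\end{equation}

\textit{Proof.} Let $x=Ua$. If $p=1$, then $|DF(x)[w_i]|\ge(K-1)/n$ for some $i$, and we take $T=DF(x)^{\otimes k}$.

Let $p=k$. At any point $y$, forward differences of $D^{k-1}F$ with step $2^{-q}$ use $n+1$ queries and give a tensor $T_y$ with
\begin{equation}\label{fd}
\norm{T_y-D^kF(y)}\le\sqrt n\,2^{-q}\kappa^{k+1}\le\kappa^{-k}.
\end{equation}
Some entry of $D^kG(a)$ exceeds $(K-1)n^{-k/2}$ in absolute value. Using $T_x$, we therefore find $u_1,\dots,u_k\in\{w_1,\dots,w_n\}$ with
\begin{equation}\label{mixed}
|D^kF(x)[u_1,\dots,u_k]|\ge(K-1)n^{-k}-2\ge q^{k+2}.
\end{equation}

For $h>0$, let $\sigma_j$ be the operator that shifts the argument of a function by $hu_j$. Define
\begin{equation}
\lambda(\sigma)=\sum_{l=1}^{k-1}\frac{(-1)^{l-1}}{l}(\sigma-1)^l,\qquad M_h=h^{-k}\prod_{j=1}^k\lambda(\sigma_j)F(x),\qquad Q_{h,j}(y)=h^{-k}(\sigma_j-1)^kF(y).
\end{equation}
The pure quotient $Q_{h,j}(y)$ is a weighted average of $D^kF[u_j]^k$ over $[y,y+khu_j]$. Similarly, $h^{-k}\prod_j(\sigma_j-1)F$ is an average of $D^kF[u_1,\dots,u_k]$. The polynomial $\lambda(\sigma)/(\sigma-1)$ equals $1$ at $\sigma=1$, so Assumption 1 gives
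\begin{equation}\label{ends}
\left|M_h-D^kF(x)[u_1,\dots,u_k]\right|\le Ch\kappa^{2k+2},\qquad|M_h|\le C\kappa^2h^{1-k}.
\end{equation}
The first bound is at most $1$ for $h=2^{-q}$, and the second is at most $1$ for $h=2^q$.

Since $\lambda(\sigma)=\log\sigma+O((\sigma-1)^k)$, the polynomial $\lambda(\sigma^2)-2\lambda(\sigma)$ is divisible by $(\sigma-1)^k$. Moreover,
\begin{equation}\label{double}
M_{2h}-M_h=(2h)^{-k}\sum_{j=1}^k\Big(\prod_{l<j}\lambda(\sigma_l^2)\Big)\big(\lambda(\sigma_j^2)-2\lambda(\sigma_j)\big)\Big(\prod_{l>j}2\lambda(\sigma_l)\Big)F(x).
\end{equation}
Thus $M_{2h}-M_h$ is an explicit combination of at most $C$ pure quotients $Q_{h,j}(y)$, with coefficients bounded by $C$. We evaluate all of them for the $2q$ dyadic values $2^{-q}\le h<2^q$. By (\ref{mixed}) and (\ref{ends}), one of them has absolute value at least $(q^{k+2}-2)/(Cq)\ge q^k+2$.

The identity $(\sigma^2-1)^k=(\sigma+1)^k(\sigma-1)^k$ gives
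\begin{equation}
Q_{2h,j}(y)=2^{-k}\sum_{l=0}^k\binom{k}{l}Q_{h,j}(y+lhu_j).
\end{equation}
We can therefore halve the step without decreasing the absolute value of the quotient. When the step reaches $2^{-q}$, we have a point $y$ with $|D^kF(y)[u_j]^k|\ge q^k+1$. By (\ref{fd}), $T=T_y$ satisfies (\ref{cut}). The number of queries is at most $Cq\le q^2$. \hfill$\square$

The update appends $T$ to $\mathcal{T}$ and recomputes $U$. We count the updates by a determinant argument of the kind used for the eluder dimension \cite{RVR}.

\textit{Lemma 4}. Under the full rule or the diagonal rule, fewer than $q^{k+1}$ updates occur.

\textit{Proof.} Regard tensors as vectors of length $n^k$. Let $T_t$ be the $t$-th appended tensor, and let $B_t=\kappa^{-2k}I+\sum_{s<t}T_sT_s^T$. Let $\omega=w_i^{\otimes k}$, where $w_i$ is the vector in (\ref{cut}) at the $t$-th update. As $w_i\in\mathcal{W}$ before that update, $\omega^TB_t\omega\le1+4(t-1)\le4t$. The Cauchy--Schwarz inequality gives $q^{2k}\le4t\,T_t^TB_t^{-1}T_t$. For $t\le q^{k+1}$, it follows that
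\begin{equation}
\det B_{t+1}=(1+T_t^TB_t^{-1}T_t)\det B_t\ge2\det B_t.
\end{equation}
If $t=q^{k+1}$ updates occurred, then $2^t\le\det B_{t+1}/\det B_1\le(1+4t\kappa^{4k})^{n^k}\le2^{qn^k}<2^t$, which is impossible. \hfill$\square$

\begin{remark}
If $u_1,\dots,u_k\in\V$, all pure quotients are at most $1$. Then (\ref{ends}) and (\ref{double}), used over $C\log\kappa$ scales, give $|D^kF[u_1,\dots,u_k]|\le C\log\kappa$. Hence the convex hull of $\V$ defines a single norm that is as good as every admissible norm, up to this factor in the smoothness constant.
\end{remark}

\subsection{A Damped Update for Lipschitz Gradients}

The diagonal rule has a closed form, but we do not know how to carry out the full rule in polynomial time. For $k=2$, it can be replaced by a variant of the ellipsoid method. We start from $U=\kappa I$ and take $\V_*=\V$.

Let $\tau=1/(2q^4)$. A symmetric matrix $A$ is a \emph{valid cut} if
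\begin{equation}
\norm{A}\le1,\qquad\Tr A\ge\tau,\qquad z^TAz\le\frac{\tau}{4n}\ \text{ for all }z\in U^{-1}\V.
\end{equation}
A valid cut may be indefinite. We damp it to preserve positive definiteness, and use a Cholesky factor:
\begin{equation}\label{ell}
B=\frac{I+(\tau/2)A}{1+\tau^2/(8n)}=RR^T,\qquad U\leftarrow UR^{-T}.
\end{equation}

\textit{Lemma 5}. A step (\ref{ell}) with a valid cut preserves $\V\subseteq U\mathbb{B}$. At most $q^9$ such steps can occur.

\textit{Proof.} For $z\in U^{-1}\V$, we have $\norm{z}\le1$ and therefore $\norm{R^Tz}^2=z^TBz\le1$. This is the first claim. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we have $\log\det B\ge\tau^2/2-\tau^2/4-\tau^2/8=\tau^2/8$. Thus each step lowers $\log|\det U|$ by at least $\tau^2/16$. This quantity starts at $n\log\kappa$, and it is at least $-n\log\kappa$ because $\kappa^{-1}\mathbb{B}\subseteq\V$. The number of steps is at most $32n\tau^{-2}\log\kappa\le q^9$. \hfill$\square$

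If a vector $g$ satisfies $\norm{g}\ge K-1$ and $|g^Tz|\le1$ on $U^{-1}\V$, then $gg^T/\norm{g}^2$ is a valid cut. This applies to $g=\nabla G(a)$ for a witness with $p=1$. It also applies to $g=u/\kappa$ if $u$ is a row of $U$ with $\norm{u}>K\kappa$.

It remains to treat a witness with $p=2$, whose Hessian is large but may have zero trace. The idea is that Gaussian averages of the Hessian tend to zero as the scale grows. This change forces a signed average of Hessians to have a large trace.

\textit{Lemma 6}. Let $k=2$ and suppose that (\ref{inv}) holds with $\V_*=\V$. Given a witness with $p=2$, a valid cut is found with probability at least $1-qe^{-q}$, using at most $q^{15}$ queries and $q^{O(1)}$ arithmetic operations.

\textit{Proof.} We first describe one attempt at a point $a$. By forward differences, compute a symmetric $H$ with $\norm{H-\nabla^2G(a)}\le1$. Put $M=\norm{H}\ge K-2$, $S=H/M$ and $\Gamma=2Mq$. Let $Z$ be a standard Gaussian vector with density $\varphi$, and let $t$ be independent and uniform on $[-q,q]$. Define
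\begin{align}
\phi_t(Z)&=e^{-2t}\left[G(a+e^tZ)-G(a)-e^t\nabla G(a)^TZ\right],\qquad\eta(Z)=Z^TSZ-\Tr S,\\
Y(Z)&=\varphi^{-1}\nabla^2(\eta\varphi)=2S-2(SZZ^T+ZZ^TS)+\eta\,(ZZ^T-I).
\end{align}
Let $\bar\phi_t$ be $\phi_t$ clipped to $[-\Gamma,\Gamma]$, and set
\begin{equation}
A_0=-2q\,\E[\bar\phi_t(Z)Y(Z)],\qquad\theta=\Pr(|\phi_t(Z)|\ge\Gamma).
\end{equation}
Note that $\E\eta^2=2$ and $\Pr(\norm{Z}^2>q)\le e^{-q/8}$. Also, $\E(e^TYe')^4\le C$ for all unit vectors $e,e'$.

Draw $q^{13}$ independent copies of $(t,Z)$. If one of them has $\norm{Z}^2\le q$ and $d_2(a,a+e^tZ)>2M+2$, apply Lemma 2 and start a new attempt at the resulting point. This at least doubles $M$, so by (\ref{crude}) there are at most $q$ attempts. Otherwise, estimate each entry of $A_0$ by the median of $q^2$ means of $q^{11}$ copies. Call the estimate $\hat A$, and return $\hat A/(q^4M)$.

If $\norm{Z}^2\le q$ and $d_2(a,a+e^tZ)\le2M+2$, then $|\phi_t(Z)|\le(M+1)q<\Gamma$. Hence, if $\theta>q^{-8}$, a new attempt is started with probability at least $1-e^{-q}$. It suffices to show that if $\theta\le q^{-8}$, then $\hat A/(q^4M)$ is a valid cut with probability at least $1-e^{-q}$.

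\emph{The trace.} Let $\mu(t)=\E_Z[\bar\phi_t\eta]$. By (\ref{crude}), $|\phi_q(Z)|\le2^{1+q/4}e^{-q}\norm{Z}$, so $|\mu(q)|\le1$. At the other end, $\phi_{-q}(Z)$ is within $2^{q/4}e^{-q}\norm{Z}^3$ of $\frac12Z^T\nabla^2G(a)Z$. This quadratic is clipped only if $\norm{Z}^2>q$, and its product with $\eta$ has mean $\Tr(S\nabla^2G(a))\ge M-1$. Hence $\mu(-q)\ge0.9M$.

From $\partial_t\phi_t=Z^T\nabla\phi_t-2\phi_t$, we obtain almost everywhere
\begin{equation}
\partial_t\bar\phi_t=Z^T\nabla\bar\phi_t-2\bar\phi_t+2\bar\phi_t\mathbf{1}_{\{|\phi_t|\ge\Gamma\}}.
\end{equation}
Gaussian integration by parts gives
\begin{equation}
\E_Z\left[\eta\,(Z^T\nabla\bar\phi_t-2\bar\phi_t)\right]=\E_Z\left[\bar\phi_t\left(\eta\,(\norm{Z}^2-n-4)-2\Tr S\right)\right]=\E_Z[\bar\phi_t\Tr Y].
\end{equation}
Integrating over $t$ and using the Cauchy--Schwarz inequality for the clipped part, we get
\begin{equation}\label{tr}
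\Tr A_0\ge\mu(-q)-\mu(q)-4q\Gamma\sqrt{2\theta}\ge0.8M.
\end{equation}

\emph{The quadratic form.} Let $z\in U^{-1}\V$ be nonzero, so that $\norm{z}\le1$. Put $e=z/\norm{z}$, write $Z=Z'+se$ with $Z'\perp e$, and let $y=e^TYe=\varphi^{-1}\partial_s^2(\eta\varphi)$. For fixed $(t,Z')$, two integrations by parts show that $y$ is orthogonal to every affine function of $s$. By the definition of $\V$, $|\partial_s^2\phi_t|\le\norm{z}^{-2}$. Thus $\phi_t$ is an affine function of $s$ plus an error of at most $s^2/(2\norm{z}^2)$.

Let $\mathcal{E}$ be the set of $(t,Z')$ for which $\Pr_s(|\phi_t|\ge\Gamma)\le1/2$. Then $\Pr(\mathcal{E}^c)\le2\theta$. On $\mathcal{E}$, the set $\{s\in[-2,2]:|\phi_t|<\Gamma\}$ has Gaussian measure at least $0.45$, so it contains two points at distance at least $1$. Both coefficients of the affine function are therefore at most $C(\Gamma+\norm{z}^{-2})$. The $L^4$ norm of $\mathbf{1}_{\mathcal{E}}\phi_t$ obeys the same bound. By H\"older's inequality,
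\begin{equation}
\begin{aligned}
|\E[\bar\phi_ty]|&\le|\E[\mathbf{1}_{\mathcal{E}}\phi_ty]|+|\E[\mathbf{1}_{\mathcal{E}}(\phi_t-\bar\phi_t)y]|+|\E[\mathbf{1}_{\mathcal{E}^c}\bar\phi_ty]|\\
&\le C\norm{z}^{-2}+C(\Gamma+\norm{z}^{-2})\sqrt\theta+C\Gamma\sqrt\theta .
\end{aligned}
\end{equation}
Multiplying by $2q\norm{z}^2$ and using $M\ge q^6-2$, we obtain
\begin{equation}\label{qf}
|z^TA_0z|\le Cq(1+\Gamma\sqrt\theta)\le CM/q^2.
\end{equation}

\emph{The sampling error.} Each entry of $2q\bar\phi_tY$ has second moment at most $Cq^4M^2$. In particular, $\norm{A_0}\le Cnq^2M\le q^4M/2$. By Chebyshev's inequality, each mean is within $M/q^3$ of its expectation with probability at least $7/8$. Hoeffding's inequality for the medians then gives $\lVert\hat A-A_0\rVert\le M/q^2$ with probability at least $1-e^{-q}$.

In that event, (\ref{tr}) and (\ref{qf}) give $\lVert\hat A\rVert\le q^4M$, $\Tr\hat A\ge M/2$, and $z^T\hat Az\le M/(8n)$ on $U^{-1}\V$. Hence $\hat A/(q^4M)$ is a valid cut. \hfill$\square$

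The \emph{damped rule} performs (\ref{ell}) with the cut obtained from the witness. It then repeats (\ref{ell}) with the cuts obtained from the rows of $U$, until every row has norm at most $K\kappa$. This restores (\ref{inv}).

\subsection{Convergence Result}

The complete method is summarized in Algorithm 1. It uses a validation batch of size $m=\lceil q^6\epsilon^{-2}\rceil$. For a finite sum, the batch may instead consist of all $m=n_s$ samples.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Black-box preconditioning}
\begin{algorithmic}[1]
\REQUIRE base method $\mathcal{A}$, the parameters (\ref{par}), and an update rule (full, diagonal, or damped if $k=2$)
\STATE Initialize $U$ as prescribed by the rule
\FOR{round $=1,2,\dots$}
\STATE Run $\mathcal{A}$ from $0$ on $G^\circ$ with fresh randomness, testing each query $(z,\xi)$ before answering it
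\STATE Draw a validation batch $\xi_1,\dots,\xi_m$, and test $(\bar z,\xi_l)$ for all $l$, where $\bar z$ is the output of $\mathcal{A}$
\STATE At the first failed test in step 3 or 4, compute a witness, update $U$, and go to the next round
\STATE Let $\bar g$ and, if $\gamma<\infty$, $\bar H$ be the batch means of $\nabla G^\circ(\bar z,\xi_l)$ and $\nabla^2G^\circ(\bar z,\xi_l)$
\IF{$\norm{\bar g}\le2\epsilon$, and either $\gamma=\infty$ or $\bar H\succeq-2\gamma I$}
\RETURN $x=U\bar z$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textit{Theorem 1}. Suppose that Assumptions 1 and 2 hold, and let $\Lambda=\lceil C_0n\log(n\kappa\rho/\delta)\rceil^{13k}$. With probability at least $1-\delta$, the following statements hold.
\begin{enumerate}
\item Algorithm 1 stops after at most $\Lambda(N+\epsilon^{-2})$ queries.
\item Its output is $(\Lambda\epsilon,\Lambda\gamma)$-stationary on $\V$ under the full or the damped rule, and on $\V_{\rm diag}$ under the diagonal rule.
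\item Under the diagonal or the damped rule, it performs at most $\Lambda^{O(1)}(N+\epsilon^{-2})$ operations on real numbers, in addition to at most $\Lambda$ runs of $\mathcal{A}$.
\end{enumerate}
For a finite sum, $\epsilon^{-2}$ may be replaced by $n_s$.

\textit{Proof.} Let $J=q^{k+7}$, and consider the first $16J$ rounds. By Lemma 6, the probability that the damped rule produces an invalid cut in one of them is at most $16Jqe^{-q}$. Until this happens, (\ref{inv}) holds at the start of each round, and Lemmas 4 and 5 show that at most $J$ updates occur.

We first bound the number of rounds. Condition on the history before a round. This fixes $U$, and hence the well-conditioned problem $\hat G$ of Lemma 1. Consider an ideal round that uses the same randomness and samples, but runs on $\hat G$ and performs no tests. By Assumption 2, its point $\bar z$ is $(\epsilon,\gamma)$-stationary on $\mathbb{B}$ for $\E\hat G$ with probability at least $1/3$. The batch means have mean squared error at most $1/m$, and they are exact when all samples of a finite sum are used. By Chebyshev's inequality, the ideal round accepts $\bar z$ with probability at least $1/4$.

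By Lemma 1, the actual round receives the same answers as the ideal round until a test fails. Therefore, with conditional probability at least $1/4$, the actual round either updates $U$ or returns. Out of $16J$ rounds, at least $4J$ are expected to do so. By the Azuma--Hoeffding inequality, the probability that all cuts are valid and the algorithm is still running after $16J$ rounds is at most $e^{-J}\le e^{-q}$.

Next, we show that an accepted point is stationary. Let $j=1$, or $j\in\{1,2\}$ if $\gamma<\infty$. For $v\in\V$, we claim that $|D^jF(x,\xi)[v]^j|\le C$. For $j=1$, this is the definition of $\V$. For $j=2$, we have $k\ge3$. The function $s\mapsto DF(x+sv,\xi)[v]$ and its derivative of order $k-1$ are both bounded by $1$. Its Taylor polynomial of degree $k-2$ is thus bounded by $2$ on $[-1,1]$, so its linear coefficient is at most $C$.

As in the full rule, choose at most $n^2$ tensors from the compact set $\{v^{\otimes j}:v\in\V\}$ such that every member is a combination of them with coefficients in $[-1,1]$. The validation batch is independent of $x=U\bar z$. Apply Hoeffding's inequality with accuracy $\epsilon/n^2$ to each chosen tensor. With conditional probability at least $1-e^{-q}$, we obtain for these $j$
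\begin{equation}\label{val}
\sup_{v\in\V}\left|\frac1m\sum_{l=1}^mD^jF(x,\xi_l)[v]^j-D^jf(x)[v]^j\right|\le\epsilon .
\end{equation}
The left side is zero when all samples of a finite sum are used.

Suppose that $x$ is accepted and that (\ref{val}) holds. By (\ref{inv}), each $v\in\V_*$ equals $Uz$ with $\norm{z}\le1$, and $D^jF(x,\xi)[v]^j=qL\,D^jG^\circ(\bar z,\xi)[z]^j$. Hence
\begin{equation}
|\nabla f(x)^Tv|\le(2qL+1)\epsilon\le\Lambda\epsilon,\qquad v^T\nabla^2f(x)v\ge-2qL\gamma-\epsilon\ge-\Lambda\gamma .
\end{equation}

The total failure probability is at most $(16Jq+16J+1)e^{-q}\le\delta$. A round uses at most $q^{k+1}(N+m)+3q+q^{15}$ queries. Multiplying by $16J$ gives at most $\Lambda(N+\epsilon^{-2})$ queries, or $\Lambda(N+n_s)$ for a finite sum. Finally, the tests, the witnesses, and the diagonal and damped rules need $q^{O(k)}$ operations per query or update. This proves the third statement. \hfill$\square$

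\section{Applications}

We now apply Theorem 1 to specific base methods. On well-conditioned problems, the following guarantees are known, each with success probability at least $1/2$.
\begin{itemize}
\item The SPIDER-SFO method \cite{SPIDER} finds a point with $\norm{\nabla f}\le\epsilon$ using $O(\Delta\epsilon^{-3})$ stochastic gradients, or $O(n_s+\Delta\sqrt{n_s}\,\epsilon^{-2})$ for a finite sum.
\item For $k\ge3$, the SPIDER-SFO$^+$ method \cite{SPIDER} also ensures $\nabla^2f\succeq-\sqrt\epsilon I$, using $O(\Delta\epsilon^{-3})$ stochastic gradients up to logarithmic factors.
\item For deterministic problems with $k\ge3$, the regularized Taylor method of order $k-1$ \cite{NP,BGMST,CGT} finds a point with $\norm{\nabla f}\le\epsilon$, $\nabla^2f\succeq-\gamma I$ and $f\le f(0)$, using $O(\Delta\max\{\epsilon^{-k/(k-1)},\gamma^{-k/(k-2)}\})$ queries.
\end{itemize}
These methods move by bounded amounts, so $\rho$ can be taken polynomial in $n$ and $N$. Let $O^*$ hide a factor $C\left(n\log(n\kappa\Delta/(\epsilon\delta))\right)^{O(k)}$.

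\textit{Corollary 1}. Under Assumption 1, each of the following points can be found with probability at least $1-\delta$.
\begin{enumerate}
\item For $k=2$: a point that is $(\epsilon,\infty)$-stationary on $\V$, using $O^*(\Delta\epsilon^{-3})$ queries and arithmetic operations. For a finite sum, $O^*(n_s+\Delta\sqrt{n_s}\,\epsilon^{-2})$ suffice.
\item For $k=3$: a point that is $(\epsilon,\sqrt\epsilon)$-stationary on $\V$, using $O^*(\Delta\epsilon^{-3})$ queries.
\item For a deterministic problem with $k\ge3$: a point that is $(\epsilon,\epsilon^{(k-2)/(k-1)})$-stationary on $\V$, using $O^*(\Delta\epsilon^{-k/(k-1)})$ queries. For $k=3$, this is the rate $\epsilon^{-3/2}$.
\end{enumerate}

\textit{Proof.} Run Algorithm 1 with the corresponding base method at accuracy $\epsilon/\Lambda^2$. Use the damped rule in the first case and the full rule in the others. The number of steps of each base method is polynomial in $\Lambda\Delta/\epsilon$, and $\Lambda$ depends only polylogarithmically on $\rho$. Hence $\rho=(n\kappa\Delta/(\epsilon\delta))^{C}$ is a valid radius for large $C$. The claims follow from Theorem 1. \hfill$\square$

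\begin{remark}
For deterministic problems, the gradient bound can be replaced by a Hessian bound. Suppose that $f\ge0$, $f(0)\le1$, and $\norm{D^jf}\le\kappa^j$ for $2\le j\le k+1$. Let $\V'$ consist of the $v\in\kappa\mathbb{B}$ with $|D^jf[v]^j|\le1$ everywhere for $2\le j\le k$. Nonnegativity gives $\norm{\nabla f}\le\kappa\sqrt{2f}$, and $|\nabla f^Tv|\le\sqrt{2f}$ on $\V'$. By the chain rule, $F=(1-e^{-f})/C$ satisfies Assumption 1 for a suitable $C$, and its set $\V$ contains $\V'$.

Add the check $F(x)\le F(0)$ to step 7. The Taylor method always passes it in the ideal round, so the proof of Theorem 1 is unchanged. At the output, $f\le1$, $\nabla f=Ce^f\nabla F$, and $\nabla^2f\succeq Ce^f\nabla^2F$. Hence the third part of Corollary 1 holds for $f$ on $\V'$.
\end{remark}

\section{Conclusion}

A black-box preconditioning method for nonconvex stochastic optimization has been presented. For nonnegative, smooth, Lipschitz losses, it transfers stationarity guarantees from well-conditioned problems to an unknown norm, with an overhead that is polynomial in the dimension and polylogarithmic in the conditioning. In this sense, nonconvexity and ill-conditioning can be handled together without giving up the rates of variance-reduced or high-order methods. Two questions remain open. The first is whether general norms can be handled in polynomial time when $k\ge3$. The second is how small the dependence on the dimension can be made.

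\end{document}
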